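# When Contacts Can Replace Fast Re-Planning: Finite Tubes for Layered Control of Hybrid Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Layered Model Predictive Control (MPC) of hybrid systems re-plans quickly because the error tube around a feedforward trajectory can grow without bound. We ask whether the planner can instead use the guards to keep the tube finite, without measuring the state or the impact times. We first consider a periodic gait of a nonlinear hybrid system with transversal, locally invertible, mechanical-type impacts and controllable flights. Under a Kalman-type irreducibility condition, short input pulses bring the largest Floquet exponent arbitrarily close to the mean exponent, and this is optimal among such modifications. The tube can then be made finite whenever the gait contracts volume, however unstable the gait is. We next consider controllable linear impact systems that can visit all their walls quickly, with arbitrarily small input bounds and no feedback between solves. We find the exact exponential rate at which the best disturbance margin decays with the MPC period $\delta$, and we characterize when it does not decay. For an unstable, fully actuated, conservative linear mechanism with one wall coupled to every mode, the margin is exponentially small if the wall is avoided, is $\delta^{-1+o(1)}$ if the wall is elastic, and is bounded below for every restitution in $(0,1)$.

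## I. Introduction

Robots that walk, juggle or brace against a wall are hybrid systems, and their planners must decide which guards to hit. Olkin and Ames [1] divide the control task among a slow hybrid MPC that picks the guards, a fast fixed mode MPC, and an optional tracking controller. Unlike the tubes of classical tube MPC [2], their error tubes may grow without bound, so robustness depends on how often the MPC is solved. Those tubes are built inside one domain, and the guards enter as surfaces to be avoided or crossed. But an impact also deforms the tube, in a way the planner can influence. Can the plan itself keep the tube finite for all time? If not, how does the best disturbance margin depend on the MPC period?

Impacts are known to stabilize particular motions with little or no sensing, including juggling [3], [4] and running [5], [6]. The closest work to ours is hybrid event shaping [7]. It observes that some parameters change the saltation matrix without changing the trajectory, and it optimizes them numerically. We use that observation. More recently, [8] combined feedback at impacts with dissipation to stabilize a pendulum on a cart. To our knowledge, these works do not determine when shaping must succeed in arbitrary dimension, what rate it can reach, or what margin remains when it fails.

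Shaping is related to Brockett's problem of stabilization by time-varying output gains [9]–[11]. In the scalar discrete time case, a determinant is known to be the obstruction to stabilization [12] and to nullification [13]. A trace plays a similar role in vibrational control [14]. We need optimal rates with several guards and inputs, and we obtain them by adapting the singular value argument of Bochi and Morris [15]. Our converse rests on volume preservation at elastic impacts, which is studied in [16].

This paper makes three contributions. (a) For an irreducible nonlinear gait with controllable flights, we find the best tube growth rate attainable by shaping (Theorem 1). (b) For linear impact systems satisfying Assumptions 2 and 3, we find the decay rate of the margin over all planners that use no feedback between solves, and we characterize when it stays positive (Theorem 2). (c) For a fully actuated conservative linear mechanism with one elastic wall coupled to every mode, we find the polynomial decay exponent (Theorem 3). These are existence results, and their constants are not explicit.

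## II. Preliminaries

### A. Dynamical Systems

We consider a hybrid system with finitely many modes and smooth data. In mode $I$,

$$\dot x=f_I(x)+g_I(x)u+w,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\quad \|w(t)\|\le\eta .$$

When the state reaches a guard, a reset is applied. We call this an *impact*. Inputs are piecewise continuous functions of time and do not react to impacts.

**Definition 1 (Plan).** A *plan* is a periodic undisturbed execution $(\tilde x,\tilde u)$ with a finite, nonzero number of impacts per period, and with $\tilde u$ continuous at the impact times. The arcs between impacts are *flights*. Writing $-$ and $+$ for quantities before and after an impact, we require:

1. Near $x^-$ there is one guard, a hypersurface $\mathcal G=\{h=0\}$. At $x^-$ we have $\nabla h^Tg^-=0$ and $\nabla h^Tf^-<0$.
2. The reset $R$ maps a neighborhood of $x^-$ in $\mathcal G$ diffeomorphically onto a hypersurface $\Sigma$. At $x^+$, the columns of $g^+$ are tangent to $\Sigma$ and $f^+$ is not.
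3. A closed flight meets the closure of the guards only at its last point. It meets the boundary of its domain at most at its end points, where that boundary is $\Sigma$ or $\mathcal G$.

We place $t=0$ inside a flight. For a robot, the tangency conditions hold when $\mathcal G$ and $\Sigma$ are defined by the configuration alone.

The linearization across an impact with input value $u$ is the saltation matrix $\Xi(u)$ [17]. It equals $DR$ on the tangent space of $\mathcal G$ and sends $f^-+g^-u$ to $f^++g^+u$. It is invertible by condition 2. Evaluating on that tangent space and on $f^-$ gives

$$\Xi(\tilde u+\kappa)=\Xi(\tilde u)\prod_{s=1}^m\big(I+\kappa_s\beta_s\nabla h^T\big),\qquad \beta_s=\frac{\Xi(\tilde u)^{-1}(g_s^+-DR\,g_s^-)}{\nabla h^Tf^-}.\tag{1}$$

Here $\nabla h^T\beta_s=0$, because $g_s^+-DR\,g_s^-$ is tangent to $\Sigma$. Each factor is thus a *shear*, meaning a matrix $I+\kappa N$ with $\operatorname{rank}N\le1$ and $N^2=0$. In particular, $\det\Xi$ does not depend on the input.

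### B. Tubes Across Impacts

Continue each planned flight slightly beyond its ends, as in [18] and as with the virtual node of [1]. The *tracking error* $\xi(t)$ of an execution is its difference from the continued flight that follows the same number of impacts.

**Definition 2 (Finite Tube).** A plan has a *finite tube* if there are $C,\eta_0>0$ with the following property. For $\eta\le\eta_0$, every execution under $\tilde u$ with $\|\xi(0)\|\le\eta$ meets the planned guards in order and satisfies $\|\xi(t)\|\le C\eta$ for all $t\ge0$.

The *monodromy* $\Phi$ of a plan of period $\Theta$ is the product of its flight Jacobians and saltation matrices. Its *exponent* is $\mu=\Theta^{-1}\ln\rho(\Phi)$, where $\rho$ is the spectral radius. The positive constants $C$ and $c_0$ may change from line to line.

**Lemma 1.** *The undisturbed period map $\Psi:\xi(0)\mapsto\xi(\Theta)$ is $C^1$ near $0$, with $D\Psi(0)=\Phi$. It is smooth if $\tilde u$ is constant near the impact times. For small $\|\xi(0)\|+\eta$, the planned guards are met in order and*

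$$\sup_{[0,\Theta]}\|\xi\|\le C(\|\xi(0)\|+\eta),\qquad \|\xi(\Theta)-\Psi(\xi(0))\|\le C\eta .\tag{2}$$

*The plan has a finite tube if $\mu<0$, and does not if $\mu>0$.*

*Proof.* Gronwall's inequality controls each flight. Near $x^-$, the derivative $\dot h$ is negative and bounded away from zero. The guard is therefore met once, within time $O(\eta)$ of the undisturbed execution from the same initial state. The implicit function theorem gives the undisturbed impact time the stated regularity. Composing over one period proves the first claims.

For $\mu'>\mu$, choose a norm with $|\Phi|<\exp(\mu'\Theta)$. While the error and $\eta$ are small, (2) gives

$$|\xi((l+1)\Theta)|\le \exp(\mu'\Theta)\,|\xi(l\Theta)|+C\eta .\tag{3}$$

If $\mu<0$, take $\mu'<0$ and iterate. Conversely, letting $\eta\to0$ in Definition 2 gives $\|\Phi^l\|\le C$ for all $l$, so $\mu\le0$. ∎

### C. Products of Matrices

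Call a matrix group $\Gamma$ *Zariski connected* if any two polynomials in the entries of $\gamma$ and $\gamma^{-1}$ that are each nonzero somewhere on $\Gamma$ are nonzero at a common point of $\Gamma$.

Let $H_j$ be finitely many Euclidean spaces, with dimensions $d_j$ summing to $n$. Let $\mathcal L$ be a set of invertible block diagonal maps of $\bigoplus H_j$, called *letters*. A *word* $X$ is a product of $|X|\ge1$ letters, and $X_j$ is its restriction to $H_j$.

**Lemma 2 (Equalization).** *Let $\Gamma$ be a Zariski connected subgroup of the group generated by $\mathcal L$. Suppose that, for each $j$, one of the following holds:*

*(a) Every letter is a multiple of an isometry on $H_j$.*

*(b) $\Gamma$ acts irreducibly on $H_j$, and there are $L$ and $N$, with $N$ of rank one on $H_j$, such that $L(I+\kappa N)\in\mathcal L$ and $I+\kappa N\in\Gamma$ for all $\kappa\in\mathbb R$.*

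*Then for every $\varepsilon>0$ there is a word $X$ with*

$$\|X_j\|\le\exp(\varepsilon|X|)\,|\det X_j|^{1/d_j}\quad\text{for all } j.$$

*Its letters come from a finite set and from the lines in (b) with bounded $\kappa$. The set and the bound do not depend on $\varepsilon$.*

*Proof.* In the first two steps we work in a block of type (b). Write $d$ for its dimension and $N=\beta\alpha^T$ on it, and fix $1\le r<d$.

*General position.* Let $E$ and $E'$ be subspaces of dimensions $r$ and $d-r$. We claim that $\gamma E\cap E'=0$ for some $\gamma\in\Gamma$. Replace $E$ by an image under $\Gamma$ that maximizes $\dim(E+E')$. If the claim fails, there are a nonzero $x\in E\cap E'$ and a nonzero $\ell\perp E+E'$.

By irreducibility, neither $\alpha^T\gamma^{-1}x$ nor $\ell^T\gamma\beta$ vanishes identically on $\Gamma$. Choose $\gamma$ at which both are nonzero, and put $\tau=\gamma(I+N)\gamma^{-1}$. The space $\tau E+E'$ contains $x$ and $\tau x$. It therefore contains $\gamma\beta$, and hence $E$. Since $\gamma\beta\notin E+E'$, this contradicts maximality.

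*Cancellation.* Let $\omega$ and $\zeta$ be unit decomposable $r$-vectors, and let $E$ be the subspace of $\omega$. By irreducibility and connectedness, some $\gamma_2\in\Gamma$ satisfies both $\gamma_2E\not\subset\ker\alpha^T$ and $\beta\notin\gamma_2E$. Take a basis $y_1,\dots,y_r$ of $\gamma_2E$ with $\alpha^Ty_1=1$ and $\alpha^Ty_l=0$ for $l>1$.

Since $N$ has rank one, $\wedge^r(I+\kappa N)=I+\kappa\hat N$ for a fixed $\hat N$, and

$$\hat N(y_1\wedge\dots\wedge y_r)=\beta\wedge y_2\wedge\dots\wedge y_r\ne0 .$$

Apply the first step to the subspace of this vector and the orthogonal complement of the subspace of $\zeta$. It gives $\gamma_1\in\Gamma$ with $\langle\zeta,(\wedge^r\gamma_1)\hat N(\wedge^r\gamma_2)\omega\rangle\neq0$.

The span of the exterior powers of words is an algebra, and by Cayley–Hamilton it contains their inverses. It therefore contains $\wedge^r(\gamma_1L^{-1})$ and $\wedge^r\gamma_2$. By bilinearity, there are words $W_1,W_2$ for which the affine function

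$$\kappa\mapsto\big\langle\zeta,\wedge^r\big(W_1L(I+\kappa N)W_2\big)\omega\big\rangle$$

has nonzero slope. Its root depends continuously on $(\omega,\zeta)$ nearby, and these pairs form a compact set. Taking finite covers gives a family $\mathcal M$ of words of bounded length, with letters as in the statement, that has the following property. For every block of type (b) and all $r,\omega,\zeta$, some $W\in\mathcal M$ satisfies $\langle\zeta,(\wedge^rW)\omega\rangle=0$.

*Doubling.* This step follows the idea of [15]. Define

$$\varphi(X)=\sum_j\sum_{r=1}^{d_j-1}\Big(\ln\|\wedge^rX_j\|-\frac r{d_j}\ln|\det X_j|\Big).$$

Each term is nonnegative and subadditive under products, and $\varphi$ is bounded on $\mathcal M$. By the terms with $r=1$, it suffices to find a word with $\varphi(X)\le\varepsilon|X|$.

Let $\Delta$ be the largest gap $\ln(\sigma_r/\sigma_{r+1})$ between consecutive singular values of any $X_j$. Then $\varphi(X)\le n^3\Delta$. If $\varphi(X)>0$, this gap occurs in a block of type (b). There the singular value decomposition gives

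$$\wedge^rX_j=\|\wedge^rX_j\|\,(\omega\zeta^T+Y),\qquad\|Y\|=\exp(-\Delta),$$

with $\omega,\zeta$ unit and decomposable. Choose $W\in\mathcal M$ for this pair. The leading term of $\wedge^r(XWX)_j$ vanishes, so

$$\|\wedge^r(XWX)_j\|\le3\exp(-\Delta)\,\|\wedge^rX_j\|^2\,\|\wedge^rW_j\| .$$

Using subadditivity for the other terms,

$$\varphi(XWX)\le2\varphi(X)-\Delta+C\le(2-n^{-3})\varphi(X)+C .$$

Start from a fixed letter and iterate, stopping if $\varphi=0$. After $l$ steps the length is at least $2^l$, while $\varphi=O((2-n^{-3})^l)$. ∎

## III. Control Architecture and Properties

**Hybrid layer.** This layer supplies a plan of period $T$, which we call the *gait*. It fixes the sequence of guards and may be unstable.

**Fixed mode layer.** This layer keeps the guard sequence and adjusts the feedforward input. We study which plans it can produce, rather than a particular cost function.

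**Low level controller.** We omit this layer, and also the re-solve that [1] triggers at each impact. Information about the state can then enter only through the periodic solve.

**Assumption 1 (Controllable Flights).** The linearization along each flight of the gait is controllable over that flight.

**Lemma 3 (Pulses).** *Let Assumption 1 hold. Fix $J\ge1$ and a vector $\kappa_l\in\mathbb R^m$ for each impact time $t_l$ in $J$ periods. For every small $\epsilon>0$ there is a $JT$-periodic plan with the same impact times and states, whose input equals $\tilde u(t_l)+\kappa_l$ near $t_l$. It satisfies:*

1. *The state changes by $O(\epsilon)$ uniformly.*
2. *The input changes by $O(\epsilon)$ in $L^1$ and by at most $\max_l\|\kappa_l\|+1$ pointwise.*
3. *The flight Jacobians change by $O(\epsilon)$.*

*Moreover, each flight can be given any duration in a small open interval around its own, with the same end states.*

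*Proof.* For each flight, choose $n$ smooth inputs supported in its interior whose first order effects on the end point span $\mathbb R^n$. Overwrite $\tilde u$ by the prescribed constants on $[t_l-\epsilon,t_l+\epsilon]$. This moves the end point of each flight by $O(\epsilon)$. By the inverse function theorem, an $O(\epsilon)$ combination of the chosen inputs restores it. The estimates follow from Gronwall's inequality.

The new flight is still transversal near its ends, because the input is bounded and $g^\pm$ is tangent at $x^\pm$. Elsewhere it avoids the guards and the boundary by closeness. A small change of duration is handled by the same end point correction. ∎

The overwriting step also applies to an input that is discontinuous at the impact times, and makes it continuous there.

### A. Stability

Let $F$ be the monodromy of the gait. Keep the flight Jacobians fixed and change the input values at the impacts. By (1), the monodromy becomes

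$$F(\kappa)=F\prod_i(I+\kappa_iN_i).$$

The $N_i$ are the matrices $\beta_s\nabla h^T$ of all impacts in one period, pulled back to time zero by the linearized flow.

**Definition 3 (Irreducible Gait).** The gait is *irreducible* if the $N_i$ are not all zero and no proper nonzero subspace is invariant under $F$ and all $N_i$.

With one impact per period, $N_s=\beta_s\alpha^T$ after pulling back. An invariant subspace then either lies in $\ker\alpha^T$ or contains every $\beta_s$. Irreducibility therefore means that $(F,[\beta_1\cdots\beta_m])$ is controllable and $(\alpha^T,F)$ is observable.

**Definition 4 (Shaping).** An *$\varepsilon$-shaping* is a plan whose period is a multiple of $T$ and whose impact times and states are those of the gait. Its state is within $\varepsilon$ of the gait's, and its input is within $\varepsilon$ of the gait's in $L^1$ on each interval $[lT,(l+1)T]$.

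**Theorem 1 (Optimal Tube Exponent).** *Let the gait be irreducible and satisfy Assumption 1, and put*

$$\bar\mu=\frac{\ln|\det F|}{nT}.$$

*There are constants $C$ and $U$, depending only on the system and the gait, such that for all small $\varepsilon>0$:*

1. *Some $\varepsilon$-shaping with $\sup\|u-\tilde u\|\le U$ has exponent at most $\bar\mu+\varepsilon$.*
2. *Every $\varepsilon$-shaping has exponent at least $\bar\mu-C\varepsilon$.*

*Hence arbitrarily close shapings have finite tubes if $|\det F|<1$, and no sufficiently close shaping has one if $|\det F|>1$.*

*Proof.* *The group.* Let $G$ be generated by $F$ and the shears $I+\kappa N_i$. The identity component of an algebraic group is an irreducible variety and a normal subgroup of finite index [19, §1.2]. Let $\Gamma$ be the intersection of $G$ with the identity component of its Zariski closure. Then $\Gamma$ is Zariski connected, is normal of finite index in $G$, and contains the lines of shears. So $G/\Gamma$ is generated by $F$ and has some finite order $p$.

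Take as letters the products of $p$ matrices $F(\kappa)$. Those with at most one nonzero gain are

$$F^p\big(I+\kappa F^{-a}N_iF^a\big),\qquad0\le a<p .\tag{4}$$

Every element of $G$ is a product of $F$-conjugates of the shears times a power of $F$. It lies in $\Gamma$ exactly when $p$ divides that power. Thus the letters lie in $\Gamma$, and those in (4) generate it.

*The blocks.* Let $H$ be a minimal nonzero $\Gamma$-invariant subspace. By normality, each $F^aH$ is also one, and $F^pH=H$. The sum of these translates is $G$-invariant, so it is $\mathbb R^n$. Hence $\mathbb R^n$ is a direct sum of some of them, which we call $H_j$.

Some $N_i$ is nonzero on some translate. Its conjugates in (4) then give condition (b) of Lemma 2 on every translate. The restrictions of $F^p$ to the $H_j$ are conjugate to one another, and shears have determinant one on each. Every word therefore satisfies $|\det X_j|^{1/d_j}=|\det F|^{p|X|/n}$.

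*Attainment.* Lemma 2 now gives a word with

$$\frac{\ln\rho(X)}{p|X|T}\le\bar\mu+\frac\varepsilon2,$$

and with gains bounded independently of $\varepsilon$. Apply Lemma 3 with $J=p|X|$ and these gains. As the pulse width tends to zero, the monodromy tends to $X$. Continuity of $\rho$ proves part 1.

*Optimality.* A shaping has the same saltation determinants as the gait. By Liouville's formula, the logarithms of its flight determinants differ from the gait's by $O(\varepsilon)$ per period $T$. Part 2 follows from $\rho(\Phi)\ge|\det\Phi|^{1/n}$. The last claim follows from Lemma 1. ∎

**Corollary 1 (Mechanical Systems).** *Consider a Lagrangian system with generalized force $S(q)u$ and frictionless Newton impacts with restitutions in $(0,1]$. Let a gait be irreducible, satisfy Assumption 1, and have an impact with restitution below one. Then it has arbitrarily close shapings with finite tubes.*

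*Proof.* The flow preserves volume in position and momentum. At an impact with restitution $e$, the reset has determinant $-e$ along the guard, and it multiplies the crossing speed by $-e$. Thus $\det\Xi=e^2$ and $|\det F|<1$. ∎

*Remark.* Definition 1 also admits a biped's plastic impact with exchange of legs, provided the reset is locally invertible and the trailing foot lifts off transversally. We have not tested irreducibility on a particular walking gait. The pulse height $U$ may also exceed a given actuator limit. The next results hold for arbitrarily small limits.

### B. Robustness

To compare all planners, we consider a *linear impact system*

$$\dot x=Ax+Bu+w\quad\text{on the cone }\{x: c_i^Tx\ge0\text{ for all }i\}.$$

There are finitely many walls. Guard $i$ is the set where $c_i^Tx=0$, $c_i^TAx<0$, and the other constraints are strict. Its reset is $R_i=I-(1+e_i)b_ic_i^TA$.

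**Assumption 2 (Impact Structure).** The pair $(A,B)$ is controllable, and for all $i,l$,

$$0<e_i\le1,\qquad c_l^Tb_i=0,\qquad c_i^TAb_i=1,\qquad c_i^TB=0,\qquad c_i^TAB\ne0 .$$

For a mechanism with state $(q,\dot q)$, inertia $M$ and wall normals $\mathsf n_i$, take $c_i=(\mathsf n_i,0)$ and $b_i=(0,M^{-1}\mathsf n_i)/(\mathsf n_i^TM^{-1}\mathsf n_i)$. The last condition says that the input affects the acceleration toward each wall.

**Assumption 3 (Fast Visits).** There are plans of arbitrarily short period that hit every guard.

**Proposition 1.** *Under Assumption 2, Assumption 3 holds in each of these cases:*

*(a) The system is a fully actuated mechanism with independent wall normals.*

*(b) There is one wall, and $Ax_e+Bu_e=0$ for some $u_e$ and some $x_e$ with $c^Tx_e>0$.*

*Proof.* For (a), choose a point on each guard. Join each reset point to the next chosen point by a smooth configuration curve in the open cone, with the required end velocities and any duration. Full actuation supplies the input.

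For (b), choose $P$ with $A_P=A+BP$ invertible. The equilibrium shows that $c^TA_P^{-1}B\ne0$. Choose $v$ with $c^TABv=1$ and $c^TA_P^{-1}Bv\ne0$, and put

$$y(t)=t(T-t)\big(t+e(T-t)\big),\qquad u=Px+v\big(\ddot y-c^TAA_Px\big).$$

Then $\dot x=\tilde Ax+Bv\ddot y$ with $\tilde A=(I-Bvc^TA)A_P$, and the second derivative of $c^Tx$ is $\ddot y$.

The subspace $Z=\ker c^T\cap\ker c^TA$ is $\tilde A$-invariant. If $z\in Z$ and $\tilde Az=0$, then $z$ is a multiple of $A_P^{-1}Bv$, so $c^Tz=0$ forces $z=0$. Hence $\exp(\tilde AT)-I$ is invertible on $Z$ for small $T>0$.

We have $\dot y(0)=eT^2$ and $\dot y(T)=-T^2$. The map $x(0)\mapsto Rx(T)$ therefore preserves the affine space $\{c^Tx=0,\ c^TAx=eT^2\}$, with linear part $\exp(\tilde AT)|_Z$. It has a fixed point, along whose flight $c^Tx=y>0$. Record the input as a function of time.

In both cases, the overwriting in Lemma 3 makes the input continuous at the impacts. ∎

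Fix bounded neighborhoods $\mathcal X$ and $\mathcal U$ of the origin in state and input space. An execution is *safe* if it stays in $\mathcal X$ and lies in the open cone except at impacts on the guards, finitely many in any bounded time. The model thus has no grazing or sustained contact.

**Definition 5 (Margin).** A planner chooses a period $\delta'\ge\delta$ and a nominal initial state. The true initial state lies within $\eta$ of it. At times $\delta',2\delta',\dots$ the planner receives the state with error at most $\eta$. At the start of each period it fixes a $\mathcal U$-valued input for that period. The *margin* $\eta^*(\delta)$ is the supremum of those $\eta$ for which some planner makes every execution safe.

We now identify which parts of the state each wall can affect. Put $N_i=b_ic_i^T$. The saltation matrix of guard $i$ is

$$\Xi_i(k)=I-(1+e_i)(N_iA+AN_i)+kN_i,\qquad k=(1+e_i)\frac{c_i^TA(Ax^-+Bu)}{c_i^TAx^-}.\tag{5}$$

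Indeed, this matrix equals $R_i$ on $\ker c_i^T$ and sends $Ax^-+Bu$ to $AR_ix^-+Bu$. The input can give $k$ any real value. Since $\Xi_i(k)b_i=-e_ib_i$, we also have $\Xi_i(k)(I+\kappa N_i)=\Xi_i(k-e_i\kappa)$.

Choose a maximal chain $0=V_0\subsetneq V_1\subsetneq\dots\subsetneq\mathbb R^n$ of subspaces invariant under $A$ and all $N_i$. The quotients $V_j/V_{j-1}$ are the *blocks*. Let $d_j$ be their dimensions and $A_j$ the maps induced by $A$. By the Jordan–Hölder theorem, the blocks do not depend on the chain, up to order and isomorphism.

Guard $i$ *belongs* to the first block $j$ with $b_i\in V_j$. Invariance then gives $c_i^TV_{j-1}=0$. So $N_i$ has rank one on this block and vanishes on the others, where $\Xi_i(k)$ acts as the identity.

On its own block, $\Xi_i(k)-I$ maps into the plane spanned by $b_i$ and $Ab_i$. On that plane, $\Xi_i(k)$ is triangular with both diagonal entries $-e_i$. Thus

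$$\det\Xi_i(k)=e_i^2\quad\text{on the block of guard } i .\tag{6}$$

Call a block *lossless* if no guard with $e_i<1$ belongs to it. Define

$$\lambda=\max_{j\text{ lossless}}\frac{\operatorname{tr}A_j}{d_j},$$

with $\lambda=-\infty$ if no block is lossless.

**Theorem 2 (Margin and MPC Period).** *Under Assumptions 2 and 3,*

$$\lim_{\delta\to\infty}-\frac{\ln\eta^*(\delta)}{\delta}=\max\{\lambda,0\}.$$

*If $\lambda<0$, then $\inf_\delta\eta^*(\delta)>0$, and a periodic input that uses no measurements has a positive margin. If $\lambda\ge0$, then $\eta^*(\delta)\le C\ln\delta/\delta$ for $\delta\ge2$.*

*Proof.* *A plan with small exponent.* Fix $\lambda<\mu''<\mu'$. Take a plan of period $T$ that hits every guard, in the order $i_1,\dots,i_s$. By Lemma 3, its flight times $t_l$ may vary in small open intervals, with sum in $[T/2,2T]$. As letters, acting on the direct sum of the blocks, take

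$$L=\Xi_{i_s}(k_s)\exp(At_s)\cdots\Xi_{i_1}(k_1)\exp(At_1),\qquad k_l\in\mathbb R .$$

If $T$ is small, each letter satisfies

$$|\det L_j|^{1/d_j}\le\exp\Big(\mu''\sum_lt_l\Big).$$

For lossless blocks this follows from the definition of $\lambda$. In the other blocks, (6) contributes a fixed factor below one, which dominates as $T\to0$.

Let $\Gamma$ be generated by all quotients $L^{-1}L'$ of letters. Any two of its elements can be written as products of equally many quotients. Interpolating their parameters joins them by an analytic curve in $\Gamma$, so $\Gamma$ is Zariski connected.

Let $E$ be a $\Gamma$-invariant subspace of a block. Varying $t_1$ alone shows that $E$ is $A$-invariant. Varying $k_1$ alone then shows that it is $N_{i_1}$-invariant. By (5), it is invariant under $\Xi_{i_1}(k_1)$ as well. Varying $k_2$ now shows that it is $N_{i_2}$-invariant, and so on. By maximality of the chain, $E$ is zero or the whole block.

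Blocks with a guard therefore satisfy condition (b) of Lemma 2. A block without one is irreducible under $A_j$ alone. It is a real mode or a complex pair, and satisfies (a) in a suitable inner product. Lemma 2 gives a word of total duration $\Theta\ge|X|T/2$ with $\rho(X)<\exp(\mu'\Theta)$.

Lemma 3 realizes this word, up to conjugacy, as the monodromy of a plan. Multiplying the state and input by a small positive number leaves (5) unchanged, so we may place the plan well inside $\mathcal X\times\mathcal U$.

*Lower bound on the margin.* If $\lambda<0$, take $\mu'<0$ and apply Lemma 1.

Otherwise, solve every $J=\lceil\delta/\Theta\rceil$ periods. After each solve, add a correction, linear in the measured error, that steers this error to zero before the next impact. If the error is small, the correction is admissible, keeps the state off the walls, and leaves an error $O(\eta)$. By (3), the error until the next solve is at most $C\exp(\mu'J\Theta)\eta$. Induction over the solves gives $\eta^*(\delta)\ge c_0\exp(-\mu'\delta)$.

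*Upper bound on the margin.* Suppose a planner is safe at level $\eta$, and let block $j$ be lossless. Write $V_j=V_{j-1}\oplus Z$, and let $\pi$ be a projection of $\mathbb R^n$ onto $Z$ that vanishes on $V_{j-1}$. Put $Q=N_iA$ for one guard $i$ of the block, or $Q=\pi$ if it has none. Then $Q$ maps into $V_j$, vanishes on $V_{j-1}$, and has trace at least one on the block.

Use the disturbance $w=c_0\eta Qx$, which is admissible on $\mathcal X$ for a small fixed $c_0$. It replaces $A$ by $A'=A+c_0\eta Q$. For guards of block $j$ or higher we have $c_i^TA'=c_i^TA$, so (5) and (6) hold for them with $A'$.

Let $x_0$ be the nominal initial state, and start from $x_0+z$ with $z\in Z$ and $\|z\|<\eta$. All these executions receive the same input on $[0,\delta]$.

For each $l$, the class of $x$ modulo $V_l$ evolves on its own. Impacts of blocks up to $l$ do not change it, and impacts of higher blocks depend only on it. The executions therefore agree modulo $V_j$. The evolution modulo $V_{j-1}$ is also unique backward in time, because the resets are invertible. Hence $z\mapsto\pi x(\delta)$ is injective.

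Discard those $z$ for which an impact of block $j$ occurs at time $\delta$ or at a discontinuity of the input. They form a null set: at the first such coincidence the state lies on a hyperplane, and the flow up to that time is a local diffeomorphism in $z$.

At all other $z$, the map $z\mapsto\pi x(\delta)$ is $C^1$. Impacts of higher blocks occur at fixed times and only translate $\pi x$. Impacts of block $j$ have determinant one by (6). The Jacobian is thus $\exp(\delta\operatorname{tr}A_j')$. The image lies in the bounded set $\pi\mathcal X$, so

$$\eta^{d_j}\exp\big((\operatorname{tr}A_j+c_0\eta)\delta\big)\le C .\tag{7}$$

This gives $\eta^*(\delta)\le C\exp(-\lambda\delta)$ when $\lambda$ is finite. We always have $\eta^*(\delta)\le C$, since $\mathcal X$ is bounded. Together with the lower bound, these prove the limit.

Finally, if $\lambda\ge0$ and $\eta\ge1/\delta$, then (7) for a maximizing block gives $c_0\eta\delta\le\ln C+d_j\ln\delta$. This proves the last claim. ∎

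*Remark.* A planner that avoids the walls has margin at most $C/\|\exp(A\delta)\|$, since the flow multiplies initial errors by $\exp(A\delta)$. Elastic contact replaces the largest growth rate in a block by the mean rate. Inelastic contact removes that block's restriction on $\delta$ altogether.

**Corollary 2 (One Wall).** *Let Assumptions 2 and 3 hold, with one wall and $e<1$. Then $\inf_\delta\eta^*(\delta)>0$ if and only if $(A,b)$ is stabilizable and $(c^T,A)$ is detectable.*

*Proof.* Refine the Kalman decomposition of $(A,b,c^T)$ to a maximal chain. The controllable and observable part is one block, and the guard belongs to it. The other blocks are the uncontrollable or unobservable modes. For each of them, $\operatorname{tr}A_j/d_j$ is the real part of its eigenvalue. ∎

This is also the condition for stabilizing the system by dynamic feedback from the distance to the wall to a force along its normal.

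**Corollary 3 (Nonlinear Mechanisms).** *Let a smooth mechanism with frictionless Newton impacts have an equilibrium $(x^*,u^*)$ that lies on all its walls. If its linearization satisfies Assumptions 2 and 3 and has $\lambda<0$, then every neighborhood of $(x^*,u^*)$ contains a plan with a finite tube.*

*Proof.* Substitute $x=x^*+sz$ and $u=u^*+sv$. The rescaled vector fields, guards and resets are smooth in $s$, and at $s=0$ they equal the linearization. Let $v$ be the input of a plan with negative exponent from the proof of Theorem 2. The period maps converge in $C^1$ as $s\to0$. For small $s$ they have a nearby fixed point whose derivative has spectral radius below one. Apply Lemma 1. ∎

An elastic wall in a conservative system is the critical case $\lambda=0$. The next theorem shows that the upper bound of Theorem 2 can then be nearly attained.

**Theorem 3 (Elastic Wall).** *Consider the fully actuated mechanism $M\ddot q+Kq=u$, with $M=M^T>0$ and $K=K^T$. Let it have one wall $\mathsf n^Tq\ge0$ with $e=1$, and suppose no eigenvector of $M^{-1}K$ is orthogonal to $\mathsf n$. Then for every $\varepsilon>0$ there is $c_\varepsilon>0$ such that*

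$$c_\varepsilon\,\delta^{-1-\varepsilon}\le\eta^*(\delta)\le C\,\frac{\ln\delta}{\delta}\qquad(\delta\ge2).$$

*Proof.* The eigenvector condition makes $(A,b,c^T)$ controllable and observable. There is thus one block, and its trace is zero. Proposition 1 and Theorem 2 give the upper bound.

For the lower bound, normalize $M=I$ and apply Gram–Schmidt to $\mathsf n,K\mathsf n,\dots$. The wall becomes $q_1\ge0$, and $K$ becomes tridiagonal with all $K_{i,i+1}\neq0$. With $p=\dot q$, the flow of $A$ has Hamiltonian $\mathcal H=(p^Tp+q^TKq)/2$. The matrix $\Xi(k)$ sends $(q_1,p_1)$ to $(-q_1,kq_1-p_1)$ and fixes the other coordinates, so it is symplectic. By full actuation and Lemma 3, every product of matrices $\Xi(k)\exp(At)$ with $t>0$ is realized by a plan.

*Reaching the rotations.* We use the Lie saturate method of [20]. Let $\mathcal S$ be the closure of these products in the symplectic group. Let $\mathcal C$ be the set of quadratic forms whose forward Hamiltonian flow lies in $\mathcal S$. By the Lie product formula, $\mathcal C$ is a closed convex cone. It is preserved by composition with any $\gamma$ such that $\gamma,\gamma^{-1}\in\mathcal S$.

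Since $\Xi(k)\in\mathcal S$ and $\Xi(0)^2=I$, we have $\mathcal H,\pm q_1^2\in\mathcal C$. Suppose that $\pm q_i^2\in\mathcal C$, and also $\pm q_{i-1}q_i\in\mathcal C$ if $i>1$. We proceed in four steps, omitting the last two for the final index.

1. Substitute $p_i\to p_i+sq_i$ in $\mathcal H$, remove the $q_i^2$ term, divide by $|s|$, and let $s\to\pm\infty$. This gives $\pm p_iq_i\in\mathcal C$.
2. We may now substitute $(q_i,p_i)\to(sq_i,p_i/s)$ in $\mathcal H$, for $s>0$. Multiplying by $s^2$ and letting $s\to0$ gives $p_i^2\in\mathcal C$. The flow of $p_i^2+q_i^2$ is periodic, so $\mathcal S$ contains all rotations of the $(q_i,p_i)$ plane. Hence $\pm p_i^2\in\mathcal C$.
3. After the same substitution, remove the $q_i^2$ and $q_{i-1}q_i$ terms, divide by $s$, and let $s\to\infty$. This gives $K_{i,i+1}q_iq_{i+1}\in\mathcal C$. Rotating the $(q_i,p_i)$ plane by $\pi$ gives the other sign.
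4. The flow of $q_iq_{i+1}$ turns $\pm p_i^2$ into $\pm(p_i+sq_{i+1})^2$. Dividing by $s^2$ and letting $s\to\infty$ gives $\pm q_{i+1}^2\in\mathcal C$.

By induction, $\mathcal S$ contains independent rotations of all coordinate planes.

*Slow drift.* Fix an integer $r\ge2$. Choose rotation angles that are rationally independent together with $2\pi$, and approximate this rotation by the monodromy of a plan. The monodromy is symplectic. If the approximation is close enough, it has simple eigenvalues $\exp(\pm\mathrm i\theta_l)$ on the unit circle, with

$$\sum_l m_l\theta_l\notin2\pi\mathbb Z\quad\text{for all integers }m_l\text{ with }0<\sum_l|m_l|\le r+1 .$$

The period map $\Psi$ is smooth. It is symplectic, since its derivative at every nearby point is a product of the same kind. For such a map, the Birkhoff normal form [21, Appendix 7] gives smooth local coordinates in which $\Psi$ differs by $O(\|\xi\|^r)$ from a map that preserves the radius in each coordinate plane.

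Scale the plan and correct it every $J=\lceil\delta/\Theta\rceil$ periods, as in Theorem 2. Let $a_l$ be the norm of the error in these coordinates, $l$ periods after a solve. By (2),

$$a_1\le C\eta,\qquad a_{l+1}\le a_l+Ca_l^r+C\eta .$$

If $(2CJ\eta)^r\le\eta$ and $\eta$ is small, induction gives $a_l\le2Cl\eta\le\eta^{1/r}$ for $l\le J$. All executions are then safe. Thus $\eta^*(\delta)\ge c_0\,\delta^{-r/(r-1)}$, with $c_0$ depending on $r$. Choose $r$ with $1/(r-1)\le\varepsilon$. ∎

## IV. Examples

**Bouncing ball.** The first example checks (5) against a known result. Let $q$ be the height of a ball above a paddle, so that $\ddot q=u$, and let $0<e<1$. With one impact per period $T$, the monodromy is conjugate to

$$\begin{bmatrix}-e&0\\k&-e\end{bmatrix}\begin{bmatrix}1&T\\0&1\end{bmatrix}.$$

Its determinant is $e^2$ and its trace is $kT-2e$. The choice $k=2e/T$ attains the exponent $\ln e/T$ of Theorem 1 exactly.

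With gravity $g$ and paddle acceleration $a$ at impact, the relative impact velocity is $-gT/(1+e)$. Hence $kT=(1+e)^2(g+a)/g$. The stability condition $|kT-2e|<1+e^2$ becomes

$$-2g\frac{1+e^2}{(1+e)^2}<a<0,$$

which is the known range for open loop juggling [7, Eq. (10)].

**Multi-link inverted pendulum.** Consider a planar chain of $\nu$ point masses on massless links, balanced upright. A vertical frictionless stop touches the top mass only, and a horizontal force on that mass is the sole input.

In the horizontal displacements of the masses, the linearized inertia $M$ is diagonal. The stiffness $K$ is negative definite and tridiagonal, with nonzero off-diagonal entries. All $\nu$ modes are therefore unstable. Holding the top mass against the stop would still leave $\nu-1$ unstable modes.

The three-term recurrence shows that every eigenvector of $M^{-1}K$ has a nonzero last entry. So Assumption 2 holds and there is a single block. Since $(K^{-1})_{\nu\nu}\ne0$, there is an equilibrium off the wall, and Proposition 1(b) applies.

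For every $\nu$ and every restitution in $(0,1)$, Corollary 3 now gives an arbitrarily small periodic force with a finite tube. Started near the planned motion, the nonlinear pendulum taps the stop and stays near upright forever under small disturbances, with no sensor. With an elastic stop, Theorem 2 shows that no planner for the linearized pendulum has a margin uniform in $\delta$.

## V. Conclusion

A planner can use its guards to do work that would otherwise need fast re-planning. Along an irreducible gait with controllable flights, shaping reduces the growth rate of the tube to the mean rate set by phase volume. For the linear impact systems considered here, only the lossless blocks tie robustness to the MPC period.

The constructions may need long periods and may give very small margins. Bounding these quantities, and finding the best exponent of a nonlinear gait under a fixed actuator limit, remain open. So does the extension to friction and sustained contact.
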